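# On a sharp rate threshold for the topology of closed attractors of gradient flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed, uniformly asymptotically stable set need not be homotopy equivalent to its basin of attraction. Jongeneel showed that it is a strong deformation retract of its basin precisely when a metric cofibration condition holds. We determine which rates of attraction make this condition automatic for the zero set of a nonnegative function on $\mathbb R^n$ under its gradient flow. If the fourth derivatives are bounded on a metric neighbourhood of the zero set, then uniform decay of the distance at rate $t^{-1/4}(\log t)^{-\gamma}$ forces a strong deformation retraction if and only if $\gamma>1/2$. For $\gamma\le 1/2$, every product $F\times\mathbb R$, with $F$ a compact smooth manifold without boundary, occurs as a global attractor. We give the exact criterion for all monotone rates and all orders of Hölder regularity in $(2,4]$. The exponent $1/4$ remains sharp for analytic functions, for quartic polynomials, and for compact attractors.

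***Keywords***: attractors, gradient flows, convergence rates, deformation retracts

***AMS Subject Classification (2020)***: 37B25, 37B35, 55P10, 93D20

## 1 Introduction

Topological obstructions to stabilization rest on comparing an attractor $A$ with its basin $B_u(A)$. For closed attractors, Jongeneel proved that $A$ is a strong deformation retract of $B_u(A)$ if and only if the inclusion is an $\mathscr F_d$-cofibration, a cofibration adapted to metric neighbourhoods [Jon25, Thm. 4.4]. The condition cannot be dropped, even for submanifolds [LYC22]. It can be verified from geometric information such as positive reach [Jon25, §4.2], but one often knows more about the speed of convergence than about the geometry of $A$. This leads to the following question.

**Question:** "*How fast must a closed attractor attract for the cofibration condition to hold automatically?*"

For general flows, even exponential attraction is insufficient (Example 3.1). We therefore take up one of the motivating cases of [Jon25], overparametrized learning. Here $A$ is the zero set of a loss $L:\mathbb R^n\to\mathbb R_{\ge0}$ and the dynamics are $\dot x=-\nabla L(x)$.

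In this setting we give a complete answer. Suppose that $L$ is uniformly Hölder regular of order $k\in(2,4]$ near $A$, that $A$ is uniformly asymptotically stable, and that the distance to $A$ decays uniformly at a monotone rate $\beta(t)$. Then the cofibration condition holds for all such $L$ if and only if

$$
\int_1^\infty\frac{\beta(t)^{k/2}}{\sqrt t}\,dt<\infty
\qquad\text{or}\qquad
\liminf_{t\to\infty}\,t\,\beta(t)^{k-2}=0. \tag{1.1}
$$

The second alternative matters only for irregular rates. For $\beta(t)=t^{-\gamma}$, the criterion reads $\gamma>1/k$.

When (1.1) holds, we also recover Wilson's theorem without compactness: if $L$ is smooth and $A$ is a smooth submanifold, then the basin is diffeomorphic to a tubular neighbourhood of $A$. When (1.1) fails, $A$ can have the homotopy type of any finite complex while its basin is all of $\mathbb R^n$. The threshold $1/k$ stops improving at $k=4$. Indeed, the exponent $1/4$ is sharp for analytic losses with all derivatives bounded near $A$, for quartic polynomials, and for smooth losses with compact zero set.

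We now place this among earlier results. Wilson's theorem [Wil67] was shown to fail for non-compact submanifolds by Lin, Yao and Cao [LYC22]. Our non-compact examples borrow their idea of pinching an end. Retracting onto a zero set by gradient flow goes back to Łojasiewicz [Łoj63] and Kurdyka [Kur98]; see [CG25] for a refinement. Closest to us, Boumal, Criscitiello and Rebjock show that the minimizers of a smooth, globally Polyak–Łojasiewicz function on $\mathbb R^n$ form a contractible manifold [BCR26]. That hypothesis gives exponential convergence. These gradient-flow results all start from a gradient inequality, whereas we start from the decay of the distance.

The direct estimates available from such decay do not reach the threshold. If $\nabla L$ is Lipschitz, then $|\nabla L|\le C\,d(\cdot,A)$ gives finite length for integrable rates, in the spirit of [BB10]. Using $L\le C\,d(\cdot,A)^2$ instead handles exponents above $1/2$. To reach $1/4$, we use nonnegativity of $L$ at a point *beyond* the trajectory, as seen from $A$. Controlling Taylor coefficients through nonnegativity is a classical device, notably in the work of Fefferman and Phong [FP78].

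Section 2 fixes notation and proves the basic inequalities. Section 3 presents two planar examples. Section 4 contains the characterization (Theorem 4.5), followed by the compact and polynomial examples. Section 5 lists what remains open.

## 2 Preliminaries and notation

Throughout, $d$ is the Euclidean metric and $N_\varepsilon(A):=\{x\mid d(x,A)<\varepsilon\}$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Submanifolds have no boundary.

**2.1 Stability and rates.** We use the stability notions of [Jon25]. Let $\varphi$ be a semiflow on $\mathbb R^n$. A closed set $A$ is ***uniformly asymptotically stable*** if both of the following hold.

(i) For each $\varepsilon>0$ there is a $\delta>0$ with $\varphi^t(N_\delta(A))\subseteq N_\varepsilon(A)$ for all $t\ge0$.

(ii) For some $\delta_0>0$, $d(\varphi^t(x),A)\to0$ uniformly on $N_{\delta_0}(A)$.

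The basin $B_u(A):=\{x\mid d(\varphi^t(x),A)\to0\}$ is then open and forward invariant, and the convergence is uniform on its compact subsets.

The inclusion $A\hookrightarrow B_u(A)$ is an ***$\mathscr F_d$-cofibration*** when some $N_\varepsilon(A)$ can be deformed into $A$, within $B_u(A)$, keeping $A$ fixed. This is the NDR form of the definition in [Jon25]. By [Jon25, Thm. 4.4], it holds if and only if $A$ is a strong deformation retract of $B_u(A)$. We use that theorem only to pass between the two terms.

**Definition 2.1 (Rate of attraction).** *A rate is a nonincreasing function $\beta:[1,\infty)\to(0,\infty)$ that tends to $0$. The set $A$ attracts at rate $\beta$ if it is uniformly asymptotically stable and, for some $C,\delta_0>0$,*

$$
d(\varphi^t(x),A)\le C\beta(t)\qquad\text{for all }x\in N_{\delta_0}(A),\ t\ge1. \tag{2.1}
$$

Neither this definition nor (1.1) changes when $\beta$ is multiplied by a positive constant.

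**2.2 Losses and gradient flows.** Fix $k\in(2,4]$ and write $k=p+\alpha$ with $p\in\{2,3\}$ and $\alpha\in(0,1]$.

**Definition 2.2 (Loss of class $k$).** *A loss of class $k$ is a $C^2$ function $L:\mathbb R^n\to\mathbb R_{\ge0}$ with $A:=L^{-1}(0)\ne\varnothing$, for which there are $\rho,M>0$ with the following property. On every ball of radius $\rho$ centred in $A$, the function $L$ is $C^p$ and*
$$\|D^pL(x)-D^pL(x')\|\le M|x-x'|^\alpha.$$

No bound on lower derivatives is required. In particular, class $4$ contains all nonnegative quartic polynomials that have a zero, and all nonnegative $C^4$ functions with nonempty compact zero set.

Unless stated otherwise, $\varphi$ is generated by $\dot x=-\nabla L(x)$. Since $\dot L=-|\nabla L|^2$ along trajectories, the Cauchy–Schwarz inequality gives

$$
\int_s^t|\dot x|\le\sqrt{(t-s)\,L(x(s))}. \tag{2.2}
$$

Hence solutions exist for all positive times. Every point of $A$ is an equilibrium.

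**2.3 Consequences of nonnegativity.** For $a\in A$, put $Q_a(u):=\langle\nabla^2L(a)u,u\rangle\ge0$.

**Lemma 2.3 (Star-convexity up to order $k$).** *Let $L$ be a loss of class $k$. There are $K,r_0>0$ such that, for all $a\in A$ and $|u|\le r_0$,*

$$
L(a+u)\le\langle\nabla L(a+u),u\rangle+K|u|^k, \tag{2.3}
$$

$$
\tfrac14Q_a(u)-K|u|^k\le L(a+u)\le Q_a(u)+K|u|^k. \tag{2.4}
$$

*Proof.* Take $r_0:=\rho/3$ and $h(s):=L(a+su)$ for $|s|\le2$. The Taylor polynomial of $h$ of degree $p$ at $0$ is $q(s)=c_2s^2+c_3s^3$, where $c_2=Q_a(u)/2$, and $c_3=0$ if $p=2$. On $[-2,2]$ we have $|h-q|+|h'-q'|\le CM|u|^k$. Moreover,

$$
q(1)=q'(1)-\tfrac14q(2),\qquad q(1)=\tfrac12c_2+\tfrac18q(2),\qquad q(1)=2c_2-q(-1).
$$

The three inequalities follow from $h(2)\ge0$ and $h(-1)\ge0$. ∎

**Lemma 2.4 (Distance controls loss).** *Let $L$ be a loss of class $k$. If a trajectory stays within distance $r\le r_0$ of $A$ during $[t,t+T]$, then*
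$$L(x(t+T))\le Kr^k+r^2/T.$$

*Proof.* Put $E(s):=L(x(s))-Kr^k$. We may assume $E(t+T)>0$, so that $E>0$ on the whole interval. Applying (2.3) at a nearest point of $A$ gives $E\le r|\nabla L|$. Thus $\frac{d}{ds}(1/E)\ge1/r^2$, and we integrate. ∎

The next lemma will certify the rates in our examples.

**Lemma 2.5 (Loss controls rate).** *Let $L$ be a loss of class $k$ and $\beta$ a rate. Suppose there are $\ell_0,C_0>0$ such that $L(x)\le\ell_0$ implies*

$$
d(x,A)^k\le C_0L(x)\qquad\text{and}\qquad L(\varphi^{C_0t}(x))\le C_0\beta(t)^k\quad(t\ge1).
$$

*Then $A$ attracts at rate $\beta$ for the loss $(C_0+1)L$. If $\beta(t)\le C\beta(2t)$ for all $t\ge1$, it also does so for $L$.*

*Proof.* Let $a\in A$ and $|x(0)-a|\le\delta$, with $\delta$ small. By (2.3),
$$\tfrac{d}{dt}|x-a|^2\le2K|x-a|^k$$
as long as $|x-a|\le2\delta$. Since $k>2$, the trajectory stays within $2\delta$ of $a$ during $[0,1]$. Lemma 2.4 gives $L(x(1))\le5\delta^2\le\ell_0$. Hence $d(x(t),A)^k\le5C_0\delta^2$ for $t\ge1$, which proves uniform stability.

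For $t\ge1$ we have $(C_0+1)t\ge1+C_0t$, so $d(x((C_0+1)t),A)^k\le C_0^2\beta(t)^k$. This is the first claim. The doubling condition allows us to undo the change of time, with uniform stability covering bounded times. ∎

## 3 Two curves that meet at infinity

The simplest mismatch occurs when $A$ consists of two disjoint curves at distance zero. Every metric neighbourhood of $A$ is then connected, and hence so is the basin. For a general flow, this is compatible with exponential attraction.

**Example 3.1 (A non-gradient flow).** Let $g(x):=\sqrt{1+x^2}-x$ and $A:=\{(x,y)\in\mathbb R^2\mid |y|=g(x)\}$. Consider
$$\dot x=\sqrt{1+x^2},\qquad \dot y=-y.$$
Along solutions $\dot g=-g$, so $|y|-g(x)$ is multiplied by $e^{-t}$ in time $t$. As $g$ is $2$-Lipschitz, $\big||y|-g(x)\big|\asymp d((x,y),A)$. Thus the disconnected set $A$ attracts at rate $e^{-t}$, with basin $\mathbb R^2$. ∘

In this example the attractor itself moves and carries nearby trajectories to infinity. In a gradient flow $A$ is at rest, and a trajectory between the two curves must escape under its own small velocity.

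**Example 3.2 (A gradient flow at the threshold).** Let
$$g(x):=e^{-e^x},\qquad L(x,y):=\big(y^2-g(x)^2\big)^2.$$
This loss is analytic, and each of its derivatives is bounded on $N_1(A)$. We have $d(\cdot,A)^4\le L$ and

$$
|\nabla L|^2=16L\,\big(y^2+g^4\log^2g\big).
$$

If $y^2\ge g^2/2$, then $\sqrt L\le y^2$, so $|\nabla L|^2\ge16L^{3/2}$. Otherwise, $g^2/2\le\sqrt L\le g^2$. In both cases $|\nabla L|^2\ge cL^2\log^2L$ for small $L>0$. There, $1/(L\log^2L)$ grows at least linearly along trajectories, so $L\le C/(t\log^2(1+t))$ for $t\ge1$. By Lemma 2.5, $A$ attracts at rate

$$
\beta(t)=t^{-1/4}\big(\log(1+t)\big)^{-1/2}.
$$

To find the basin, consider the three invariant parts of $\mathbb R^2\setminus A$. On $\{|y|>g\}$ we have $|\nabla L|^2\ge16L^{3/2}$. On $\{0<|y|<g\}$ the quantity $|y|$ increases, so $|\nabla L|^2\ge16y(0)^2L$. On $\{y=0\}$ we have $\dot x>0$ and $x\to\infty$. In each case $L\to0$. Thus $B_u(A)=\mathbb R^2$, although $A$ is disconnected. ∘

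We show next that no larger power of the logarithm is possible, in any dimension.

## 4 Closed attractors of gradient flows

**4.1 Main results.** We first treat the two alternatives in (1.1).

**Lemma 4.1 (The integral condition).** *Let $L$ be a loss of class $k$ and $\beta$ a rate with $\int_1^\infty\beta^{k/2}t^{-1/2}dt<\infty$. Every trajectory with $d(x(t),A)=O(\beta(t))$ has finite length. If $A$ attracts at rate $\beta$, then $\varphi^t$ converges locally uniformly on $B_u(A)$ as $t\to\infty$.*

*Proof.* Rescale $\beta$ so that $d(x(t),A)\le\beta(t)$, and let $I$ denote the integral. For large $t$, Lemma 2.4 on $[t,2t]$ gives
$$L(x(2t))\le K\beta(t)^k+\beta(t)^2/t.$$
By (2.2),

$$
\int_{2t}^{4t}|\dot x|\le\sqrt{2Kt}\,\beta(t)^{k/2}+\sqrt2\,\beta(t). \tag{4.1}
$$

Monotonicity gives
$$\sqrt t\,\beta(t)^{k/2}\le2\int_{t/2}^t\beta(s)^{k/2}s^{-1/2}ds\qquad(t\ge2).$$
So the first term in (4.1) is summable over $t=2^j$. The same inequality gives $\beta(t)\le(2I)^{2/k}t^{-1/k}$, so the second term is summable too.

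If $A$ attracts at rate $\beta$, these bounds are uniform on $N_{\delta_0}(A)$. Every point of $B_u(A)$ has a neighbourhood that some $\varphi^T$ maps into this set. ∎

A monotone rate can be very small at sparse times and still have a divergent integral. The next lemma is needed only for such rates. Its last step, from quadratic growth to the Polyak–Łojasiewicz inequality, is a uniform version of an implication in [RB24].

**Lemma 4.2 (Irregular rates).** *Let $L$ be a loss of class $k$ whose zero set attracts at a rate $\beta$ with $\liminf_{t\to\infty}t\beta(t)^{k-2}=0$. Then $\varphi^t$ converges locally uniformly on $B_u(A)$.*

*Proof.* Rescale $\beta$ so that $C=1$ in (2.1). Choose $t_j\to\infty$ such that $s_j:=\beta(t_j)$ satisfies $t_js_j^{k-2}\to0$. By (2.2),

$$
d(x,A)\le s_j+\sqrt{t_jL(x)}\qquad\text{on }N_{\delta_0}(A). \tag{4.2}
$$

Fix a connected component $B'$ of $B_u(A)$ and put $A':=A\cap B'$. The set $B'$ is open and forward invariant. In the first two steps, $j$ is large and we write $s,t$ for $s_j,t_j$.

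*Step 1: a gap in the Hessian spectrum.* Let $a\in A$ and let $v$ be a unit eigenvector of $\nabla^2L(a)$ with eigenvalue $\lambda\ge8^kKs^{k-2}$. Put $x:=a+4sv$ and let $b\in A$ be nearest to $x$, so that $|b-a|\le8s$. By (2.4),

$$
\lambda\langle b-a,v\rangle^2\le Q_a(b-a)\le4K(8s)^k.
$$

Hence $|\langle b-a,v\rangle|\le2s$ and $d(x,A)\ge2s$. Also $L(x)\le17\lambda s^2$ by (2.4), so (4.2) forces $\lambda\ge1/(17t)$. Every eigenvalue is therefore either *small*, meaning below $8^kKs^{k-2}$, or *large*, meaning at least $1/(17t)$.

*Step 2: constant rank.* Let $a,b\in A$ with $|a-b|\le3s$, and let $|w|=s$. By (2.4), $Q_a(b-a)\le Cs^k$ and

$$
Q_b(w)\le4L(b+w)+Cs^k\le4Q_a(b-a+w)+Cs^k\le8Q_a(w)+Cs^k.
$$

Thus the ordered eigenvalues satisfy $\lambda_i(b)\le8\lambda_i(a)+Cs^{k-2}$, and likewise with $a,b$ exchanged. As $ts^{k-2}$ is small, $a$ and $b$ have the same number of large eigenvalues.

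Any two points of $A'$ are joined by a path in $B'$. The flow carries this path into $N_s(A)$ and fixes its endpoints. Subdividing it and taking nearest points gives a chain in $A$ with steps at most $3s$. So the number $n_j$ of large eigenvalues is constant on $A'$, for every large $j$.

For each fixed $a\in A'$, the sequence $n_j$ is eventually equal to the rank of $\nabla^2L(a)$. This rank is therefore constant on $A'$. Fix a large $j$ for which it equals $n_j$. All nonzero eigenvalues on $A'$ are then at least $\mu:=1/(17t_j)$.

*Step 3: quadratic growth.* Let $x\in B'\cap N_{\delta_0}(A)$, let $a\in A$ be nearest to $x$, and put $u:=x-a$. The segment from $x$ to $a$ lies in the basin, so $a\in A'$.

Suppose that $\langle u,v\rangle>0$ for some unit vector $v\in\ker\nabla^2L(a)$. Then there is a $\kappa>0$ such that, for small $\sigma>0$,

$$
d(a+\sigma v,A)\ge|u|-|u-\sigma v|\ge\kappa\sigma,\qquad L(a+\sigma v)\le K\sigma^k.
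$$

Taking $\sigma=2s_j/\kappa$ in (4.2) gives $1\le K(2/\kappa)^kt_js_j^{k-2}$ for all large $j$, a contradiction. Hence $u$ is orthogonal to the kernel, and $Q_a(u)\ge\mu|u|^2$.

Now suppose also that $|u|\le r_0$ and $K|u|^{k-2}\le\mu/16$. By (2.4), $L(x)\ge\mu|u|^2/8$. Then (2.3) gives $|u||\nabla L(x)|\ge L(x)/2$, and so $|\nabla L(x)|^2\ge\mu L(x)/32$. Consequently $L\circ\varphi^t$ decays exponentially, uniformly on compact subsets of $B'$. Summing (2.2) over unit time intervals finishes the proof. ∎

Convergence of the flow has the following consequences. The first is Łojasiewicz's argument. The second uses the classical method of engulfing compact sets, due to Brown and Stallings; see [Mil64].

**Lemma 4.3 (From convergence to topology).** *Let $L$ be a loss of class $k$ with $A$ uniformly asymptotically stable. Suppose that $\varphi^t$ converges locally uniformly on $B:=B_u(A)$. Then $A$ is a strong deformation retract of $B$. If, in addition, $L$ is $C^\infty$ and $A$ is a smooth submanifold, then $B$ is diffeomorphic to the normal bundle $E$ of $A$.*

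*Proof.* The map $H(x,s):=\varphi^{s/(1-s)}(x)$ extends continuously to $B\times[0,1]$ and is the required deformation retraction.

For the second assertion, we first claim the following. If $Y\subseteq B$ is compact and $U\supseteq A$ is open, then some diffeomorphism $h$ of $B$, equal to the identity near $A$, satisfies $h(Y)\subseteq U$. Indeed, $\widehat Y:=H(Y\times[0,1])$ is compact, so $\widehat Y\cap\{L\le\varepsilon\}\subseteq U$ for some $\varepsilon>0$. Choose a smooth $\chi\ge0$ with compact support in $B\setminus A$ and equal to $1$ on $\widehat Y\cap\{L\ge\varepsilon\}$. The time-$T$ map of $-\chi\nabla L$ works for large $T$.

Now let $e:E\to B$ be a smooth open embedding that is the identity on $A$. Let $D\subseteq E$ and $Y\subseteq B$ be compact. We construct another such embedding that agrees with $e$ on $D$ and whose image contains $Y$.

Let $D'$ be a compact neighbourhood of $\{sv\mid v\in D,\ 0\le s\le1\}$. By the claim, choose $h$ with $h(Y\cup e(D'))\subseteq e(E)$. Cutting off the radial contraction of $E$ gives a diffeomorphism $f$ of $B$ that is supported in $e(D')$, fixes $A$, and carries $e(D)$ into the neighbourhood of $A$ on which $h$ is the identity. Then $h':=f^{-1}hf$ fixes $A\cup e(D)$ and maps $Y$ into $e(E)$. So $(h')^{-1}e$ is the desired embedding.

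Start with a tubular neighbourhood and iterate along compact exhaustions of $E$ and $B$. At each step, include in $D$ the preimage of the preceding $Y$. The embeddings stabilize on compact sets, and their limit is a diffeomorphism $E\to B$. ∎

We turn to the converse. The attractor will be a cone over $F$ whose vertex has been moved to infinity. The divergent integral lets us stretch the cone to infinite length within the prescribed time, and the lower bound on $\beta$ lets us retain the required regularity.

**Lemma 4.4 (Every other rate allows a mismatch).** *Let $\beta$ be a rate for which (1.1) fails. Let $F\subseteq\mathbb R^m$ be a nonempty compact smooth submanifold, or a nonempty compact domain with smooth boundary, not necessarily connected. There is a loss $L$ of class $k$ on $\mathbb R^{m+1}$ such that:*

(i) *$A$ is diffeomorphic to $F\times\mathbb R$ and contains all critical points of $L$;*

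(ii) *$A$ attracts at rate $\beta$, and the estimate (2.1) holds on all of $\mathbb R^{m+1}$.*

*If $F$ is a submanifold, then $L$ is $C^\infty$ and $A$ is a smooth submanifold.*

*Proof. Step 1: allocating time to scales.* Normalize $\beta(1)=1$. Put $\tau_j:=1$ for integers $j\le0$, and
$$\tau_j:=\sup\{t\ge1\mid\beta(t)>2^{-j}\}\qquad(j\ge1).$$
For $j\in\mathbb Z$, define

$$
T_j:=2^{(k-2)j}+\tau_j-\tau_{j-1},\qquad \epsilon_j:=\big(2^{(k-2)j}/T_j\big)^{1/2}\in(0,1].
$$

Since the second alternative in (1.1) fails, $t\beta(t)^{k-2}\ge c$ for all $t\ge1$. Letting $t\downarrow\tau_j$ gives $\tau_j\ge c2^{(k-2)j}$. As $k>2$, it follows that

$$
\sum_{i\le j}T_i\le C\tau_j\qquad(j\ge0). \tag{4.3}
$$

For $j\ge1$ we have $\beta\le2^{1-j}$ on $(\tau_{j-1},\tau_j)$, and therefore

$$
\int_{\tau_{j-1}}^{\tau_j}\frac{\beta(t)^{k/2}}{\sqrt t}\,dt\le C2^{-kj/2}\sqrt{\tau_j-\tau_{j-1}}\le C\,\frac{2^{-j}}{\epsilon_j}.
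$$

Since the first alternative in (1.1) fails too,

$$
\sum_{j\ge1}2^{-j}/\epsilon_j=\infty. \tag{4.4}
$$

*Step 2: the profile.* Choose a smooth $\chi:\mathbb R\to[0,1]$, supported in $[3/4,5/2]$ and equal to $1$ on $[1,2]$. Put
$$\psi(r):=\sum_{j\in\mathbb Z}\epsilon_j\chi(2^jr)\qquad(r>0).$$
Then $0<\psi\le2$ and $|\psi^{(q)}(r)|\le C_qr^{-q}$ for every $q$. Moreover, $\psi\ge\epsilon_j$ on $2^{-j}[1,2]$, and $\psi=\epsilon_j$ on $2^{-j}[5/4,3/2]$. By (4.4), $\int_0^1dr/\psi(r)=\infty$. Consequently, the solution of

$$
g'=-\psi(g),\qquad g(0)=1,
$$

is defined and positive on all of $\mathbb R$. It is $2$-Lipschitz, and induction gives $|g^{(q)}|\le C_qg^{1-q}$.

*Step 3: the loss.* Choose $P:\mathbb R^m\to\mathbb R_{\ge0}$, smooth and positive outside $F$, with $P(w)=|w|^k$ for $|w|\ge R$, where $R\ge1$ is large. Near $F$, take $P=d(\cdot,F)^2$ in the submanifold case and $P=d(\cdot,F)^k$ in the domain case. Thus $P$ is $C^\infty$ in the first case and locally $C^{p,\alpha}$ in the second. Define

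$$
L(x,y):=g(x)^kP\big(y/g(x)\big),\qquad(x,y)\in\mathbb R\times\mathbb R^m.
$$

Its zero set is $A=\{(x,g(x)w)\mid x\in\mathbb R,\ w\in F\}$. Since $P\ge c\,d(\cdot,F)^k$, we have

$$
d(\cdot,A)^k\le CL\quad\text{on }\mathbb R^{m+1}. \tag{4.5}
$$

To check regularity, fix $z=(x,y)$ and put $\sigma(z):=g(x)+|y|$. Consider the rescaled function
$$\zeta\mapsto\sigma(z)^{-k}L(z+\sigma(z)\zeta)\qquad(|\zeta|\le c),$$
where $c$ is small and independent of $z$. If $|y|\ge2Rg(x)$, then $L=|y|^k$ on the corresponding ball, with $|y|\asymp\sigma(z)$. Otherwise, $g/\sigma(z)$ is bounded away from zero on that ball and has uniformly bounded derivatives in $\zeta$. In both cases, the rescaled function is bounded in $C^{p,\alpha}$ independently of $z$.

This gives $\|D^pL(z)\|\le C\sigma(z)^\alpha$, and it gives the Hölder estimate for $D^pL$ whenever $|z-z'|\le c\sigma(z)$. For the remaining pairs, $\sigma(z)+\sigma(z')\le C|z-z'|$ because $\sigma$ is Lipschitz, so the pointwise bound suffices. Hence $L$ is of class $k$.

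*Step 4: the rate.* With $w:=y/g(x)$,

$$
\nabla_yL=g^{k-1}\nabla P(w),\qquad
\partial_xL=-\psi(g)\,g^{k-1}\big(kP(w)-\langle w,\nabla P(w)\rangle\big).
$$

By the form of $P$ near $F$ and near infinity, there is a $c_0\in(0,1)$ such that $|\nabla P|\ge P^{1-1/k}$ whenever $P\notin[c_0,1/c_0]$. At such points, $|\nabla L|\ge L^{1-1/k}$. On the compact set $\{c_0\le P\le1/c_0\}$, the functions $\nabla P$ and $kP-\langle w,\nabla P\rangle$ have no common zero. So at all remaining points,

$$
L\asymp g^k\qquad\text{and}\qquad|\nabla L|\ge cL^{1-1/k}\min\{1,\psi(g)\}.
$$

Hence there is an integer $J\ge0$ such that, on each shell $S_j:=\{2^{-j}\le L^{1/k}\le2^{1-j}\}$,

$$
|\nabla L|\ge c\,2^{-(k-1)j}\min_{|i-j|\le J}\epsilon_i.
$$

This proves (i). As $\dot L=-|\nabla L|^2$, the time that a trajectory spends in $S_j$ is at most

$$
C\,2^{(k-2)j}\max_{|i-j|\le J}\epsilon_i^{-2}\le C\sum_{|i-j|\le J}T_i.
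$$

Given $t\ge1$, choose $l\ge0$ with $\tau_l\le t<\tau_{l+1}$, so that $\beta(t)>2^{-l-1}$. By (4.3), the total time spent in the shells with $j\le l-J$ is at most $C\tau_l\le Ct$. Thus, for every initial point $z$,

$$
L(\varphi^{Ct}(z))\le2^{-k(l-J)}\le C\beta(t)^k.
$$

Together with (4.5) and Lemma 2.5, this proves (ii) after multiplying $L$ by a constant. ∎

**Theorem 4.5 (The rates that force a retraction).** *Let $2<k\le4$ and let $\beta$ be a rate. Let $\mathcal L_k(\beta)$ consist of all losses of class $k$, in all dimensions, whose zero set $A$ attracts at rate $\beta$ under the gradient flow. The following are equivalent.*

(i) *Condition (1.1) holds.*

(ii) *For every $L\in\mathcal L_k(\beta)$, the set $A$ is a strong deformation retract of $B_u(A)$. Equivalently, its inclusion is an $\mathscr F_d$-cofibration.*

(iii) *For every $L\in\mathcal L_k(\beta)$, the set $A$ is homotopy equivalent to $B_u(A)$.*

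(iv) *For every $C^\infty$ loss in $\mathcal L_k(\beta)$ whose zero set is a smooth submanifold, $B_u(A)$ is diffeomorphic to an open tubular neighbourhood of $A$.*

*If (1.1) fails, then (ii)–(iv) fail already in $\mathbb R^2$. Moreover, every nonempty finite complex is then homotopy equivalent to the zero set of some $L\in\mathcal L_k(\beta)$ whose basin is the whole space.*

*Proof.* Lemmas 4.1–4.3 show that (i) implies the other statements. If (i) fails, apply Lemma 4.4 with $F=\{-1,1\}\subseteq\mathbb R$. This gives a disconnected submanifold with basin $\mathbb R^2$, contradicting (ii)–(iv). For the last assertion, take $F$ to be a smooth regular neighbourhood of the complex in some $\mathbb R^m$. ∎

For $k=4$ and $\beta(t)=t^{-1/4}(\log t)^{-\gamma}$ at large times, (1.1) holds exactly when $\gamma>1/2$. Example 3.2 shows that analyticity and bounds on all derivatives near $A$ do not improve this range.

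**Remark 4.6 (Positive reach is not implied).** For $L(x,y)=x^2y^2$, we have $d(\cdot,A)^4\le L$ and $|\nabla L|^2\ge8L^{3/2}$. So the union of the two axes attracts at rate $t^{-1/2}$. It is covered by Theorem 4.5, although its reach is zero. ∘

**4.2 Relation to compact attractors.** So far, the mismatch has come from trajectories escaping to infinity. A compact attractor has the shape of its basin [GS93], and it is a strong deformation retract precisely when its inclusion is an ordinary cofibration [Jon24]. Nevertheless, compactness does not lower the exponent. We replace the infinite end by a spiral, as in the classical example of a non-convergent gradient trajectory [PM82].

**Theorem 4.7 (Sharpness for compact attractors).** *There is a $C^\infty$ loss on $\mathbb R^4$ whose zero set is compact, attracts at rate $t^{-1/4}$, and is not homotopy equivalent to its basin.*

*Proof.* Let $\Sigma\subseteq\mathbb R^3$ be a smooth torus with coordinates $(\theta,h)\in\mathbb R/\mathbb Z\times\mathbb R/4\mathbb Z$. Consider the compact set

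$$
Z:=\{h=0\}\cup\{(s\bmod1,e^{-s})\mid s\ge0\}.
$$

*Step 1: the profile.* The complement $\Sigma\setminus Z$ is an open annulus with a properly embedded ray removed, so it is diffeomorphic to $\mathbb S^1\times\mathbb R$. Let $W$ be the square of the $\mathbb R$-coordinate. It is proper on $\Sigma\setminus Z$ and has no critical points in $\{W\ge1\}$.

Choose a smooth nonincreasing function $\vartheta\ge0$ that is positive exactly on $(-\infty,1)$. For $j\ge1$, choose $m_j$ with $m_j|\nabla W|\ge1$ on $\{1\le W\le j+1\}$. Put

$$
g:=\sum_{j\ge1}b_je^{-m_jW}\vartheta(W-j).
$$

Each summand extends smoothly by zero across $Z$. Choose $b_j>0$ so that the $j$-th summand has $C^j$-norm at most $2^{-j}$. Then $g:\Sigma\to[0,1]$ is smooth and vanishes exactly on $Z$. On $\{W\ge1\}$, the gradients of the summands point in the same direction, and each has norm at least the value of its summand. Thus $|\nabla g|\ge g$ wherever $g$ is sufficiently small.

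*Step 2: the rate.* Extend $g$ smoothly to $\bar g$ on $\mathbb R^3$, constant along normal segments in a thin tube around $\Sigma$. Let $\nu$ be smooth, equal to $d(\cdot,\Sigma)^2$ on the tube, and bounded below by a positive constant outside it. Define

$$
L(z,y):=\nu(z)+S^2,\qquad S:=y^2-\bar g(z)^2.
$$

Its zero set $A=\{(z,\pm g(z))\mid z\in\Sigma\}$ consists of two copies of $\Sigma$ glued along $Z$.

Where $L$ is small, $z$ lies in the tube, so $d(\cdot,A)^4\le CL$ and $\nabla\nu\perp\nabla\bar g$. Hence

$$
|\nabla L|^2=4\nu+16S^2\big(y^2+\bar g^2|\nabla\bar g|^2\big).
$$

If $y^2\ge\bar g^2/2$, the bracket is at least $|S|\ge S^2$. Otherwise $\bar g^2\asymp|S|$ is small, so $|\nabla\bar g|\ge c\bar g$ and the bracket is at least $cS^2$. Thus $|\nabla L|^2\ge cL^2$ for small $L$. Lemma 2.5 gives the rate $t^{-1/4}$.

*Step 3: the homotopy type.* If $A$ were homotopy equivalent to an open subset of $\mathbb R^4$, each point of $A$ would have a neighbourhood whose inclusion into $A$ is null-homotopic. We exhibit essential loops converging to a point.

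Let $\gamma_j$ run from $(0,e^{-j})$ to $(0,e^{-j-1})$ along the short segment in $\{\theta=0\}$ on the upper sheet, and return along the same segment on the lower sheet. These loops converge to the point $(\theta,h)=(0,0)$.

Pass to the infinite cyclic covers $\widetilde\Sigma,\widetilde Z,\widetilde A$ that unwind $\theta$. The ray
$$\Gamma_j:=\{(s-j,e^{-s})\mid s\ge0\}$$
is open and closed in $\widetilde Z$. It contains $(0,e^{-j})$ but not $(0,e^{-j-1})$. Choose a continuous $f:\widetilde\Sigma\to[0,1]$ equal to $1$ on $\Gamma_j$ and to $0$ on $\widetilde Z\setminus\Gamma_j$.

The maps $e^{\mathrm i\pi f}$ on the upper sheet and $e^{-\mathrm i\pi f}$ on the lower sheet agree on $\widetilde Z$. They define a map $\widetilde A\to\mathbb S^1$ of degree $\pm1$ on the lift of $\gamma_j$ at $\theta=0$. By homotopy lifting, $\gamma_j$ is not null-homotopic in $A$. ∎

**4.3 Quartic polynomials.** Least-squares losses with quadratic residuals, such as matrix factorization losses, are quartic polynomials. If such a loss has a nonempty zero set that attracts at a power rate with exponent above $1/4$, Theorem 4.5 gives a strong deformation retraction. The exponent is sharp in this class too.

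**Theorem 4.8 (Sharpness for quartics).** *For every $N\ge1$, there is a sum of squares of quadratic polynomials on $\mathbb R^{2N+2}$ whose zero set is disconnected, has a connected basin, and attracts at rate $t^{-N/(4N+2)}$.*

*Proof.* Use coordinates $(x,\zeta,y)\in\mathbb R\times\mathbb C^N\times\mathbb R$. Put $\omega:=1+\mathrm ix$ and $\zeta_0:=1$, and define

$$
R_j:=\omega\zeta_j-\zeta_{j-1}\quad(1\le j\le N),\qquad S:=y^2-|\zeta_N|^2,\qquad L:=|R|^2+S^2.
$$

The zero set consists of the two disjoint curves $\zeta_j=\omega^{-j}$, $y=\pm|\omega|^{-N}$. They are at distance zero, so the basin is connected once we establish the rate.

Solving for $\zeta$ gives

$$
\zeta_j=\omega^{-j}+\sum_{l=1}^j\omega^{l-j-1}R_l. \tag{4.6}
$$

On $\{L\le1\}$, this yields $d(\cdot,A)\le C|R|+|S|^{1/2}\le CL^{1/4}$. It also shows that $\eta:=|\zeta_N|$ is bounded there, and that the diffeomorphism $(x,R,y)\mapsto(x,\zeta,y)$ has bounded derivative there.

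Let $G$ be the norm of the gradient of $L$ in the coordinates $(x,R,y)$. Then $G\le C|\nabla L|$ on $\{L\le1\}$. We claim that

$$
G\ge cL^{1+1/(4N)}\qquad\text{for small }L>0. \tag{4.7}
$$

We may assume $G\le L$. The derivative in $R$ gives $|R|\le L+C|S|\eta$. Hence $\sqrt L\le L+C|S|$, and so $|S|\asymp\sqrt L$. The derivative in $y$ gives $4|Sy|\le L$, so $y^2\le CL\le|S|/2$. It follows that

$$
\eta^2\asymp|S|,\qquad L\asymp\eta^4,\qquad|R|\le C\eta^3.
$$

By (4.6), $\zeta_N=\omega^{-N}+O(\eta^3)$ and $\partial_x\zeta_N=\partial_x\omega^{-N}+O(\eta^3)$. In particular, $\eta\asymp|\omega|^{-N}$ and $|x|$ is large. Therefore

$$
\partial_x(\eta^2)=-2Nx|\omega|^{-2N-2}+O(\eta^4).
$$

The first term has size $\asymp\eta^{2+1/N}$ and dominates the error. Thus
$$G\ge2|S|\,|\partial_x(\eta^2)|\ge c\eta^{4+1/N},$$
which proves (4.7).

For small $L$ we now have $\dot L\le-cL^{2+1/(2N)}$, and hence $L\le Ct^{-2N/(2N+1)}$. Lemma 2.5 completes the proof. ∎

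## 5 Discussion, conclusion and future work

For Euclidean gradient flows attracted to the zero set of a nonnegative loss of class $k$, Theorem 4.5 identifies exactly which rates can replace the cofibration hypothesis of [Jon25]. At every other rate, the homotopy type of the attractor can be that of any finite complex, even when the basin is the whole space.

The result is also a topological lower bound on convergence. If the zero set of a loss of class $4$ is not contractible, then it cannot both attract every point and attract at rate $t^{-\gamma}$ with $\gamma>1/4$.

Three questions remain open here.

(i) Is the full criterion (1.1) necessary among compact attractors? Theorem 4.7 establishes sharpness only of the exponent $1/4$.

(ii) Can the zero set of a nonnegative quartic polynomial fail to be homotopy equivalent to its basin while attracting at the endpoint rate $t^{-1/4}$? Theorem 4.8 approaches this rate as the dimension grows.

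(iii) What is the threshold for non-gradient vector fields that vanish on $A$ and have all derivatives bounded? Integrable rates suffice, but Lemma 2.3 has no evident analogue.

## Bibliography

[BB10] S. P. Bhat and D. S. Bernstein. "Arc-length-based Lyapunov tests for convergence and stability with applications to systems having a continuum of equilibria". *Math. Control Signals Systems* 22 (2010).

[BCR26] N. Boumal, C. Criscitiello, and Q. Rebjock. "Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares". arXiv:2604.07972 (2026).

[CG25] D. Cibotaru and F. Galaz-García. "Kurdyka–Łojasiewicz functions and mapping cylinder neighborhoods". *Ann. Inst. Fourier* (2025).

[FP78] C. Fefferman and D. H. Phong. "On positivity of pseudo-differential operators". *Proc. Natl. Acad. Sci. USA* 75 (1978).

[GS93] B. Günther and J. Segal. "Every attractor of a flow on a manifold has the shape of a finite polyhedron". *Proc. Amer. Math. Soc.* 119 (1993).

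[Jon24] W. Jongeneel. "On topological properties of compact attractors on Hausdorff spaces". *Proc. European Control Conference* (2024). arXiv:2310.13816.

[Jon25] W. Jongeneel. "On topological properties of closed attractors". arXiv:2511.10429 (2025).

[Kur98] K. Kurdyka. "On gradients of functions definable in o-minimal structures". *Ann. Inst. Fourier* 48 (1998).

[Łoj63] S. Łojasiewicz. "Une propriété topologique des sous-ensembles analytiques réels". *Les Équations aux Dérivées Partielles*. CNRS, 1963.

[LYC22] B. Lin, W. Yao, and M. Cao. "On Wilson's theorem about domains of attraction and tubular neighborhoods". *Systems Control Lett.* 167 (2022).

[Mil64] J. Milnor. "Differential topology". *Lectures on Modern Mathematics, Vol. II*. Wiley, 1964.

[PM82] J. Palis and W. de Melo. *Geometric Theory of Dynamical Systems*. Springer, 1982.

[RB24] Q. Rebjock and N. Boumal. "Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions". *Math. Program.* (2024). arXiv:2303.00096.

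[Wil67] F. W. Wilson Jr. "The structure of the level surfaces of a Lyapunov function". *J. Differential Equations* 3 (1967).
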